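# The Price of Commitment in Continuum Swarm Tracking: How Often to Reassign for a Static Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the swarm tracking model of Emerick and Bamieh, an optimal swarm serving a static demand never changes its assignment. We ask what reassignment is worth when servicing and motion are measured differently. We treat static demands, an infinite horizon, and dimensions $n\ge2$. For quadratic costs with relative condition number $\kappa$, limiting the swarm to $k$ successive assignments multiplies the optimal cost, in the worst case, by a factor asymptotic to $\frac2\pi\kappa^{1/4}/\sqrt{2k-1}$ as this quantity grows. On the order of $\sqrt\kappa$ assignments are therefore necessary and sufficient to guarantee any fixed factor greater than one. For a single assignment, the worst-case factor is independent of the dimension and is given exactly by a control problem for one agent in the plane. For power-law costs with unequal exponents greater than one, no fixed number of assignments guarantees any finite factor.

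## I. Introduction

A swarm that serves a spatially distributed demand must decide where its agents go and whom they serve. Revising the second decision requires a new matching and a handover of service links. It is therefore useful to know how much is lost by revising it rarely, or never.

Emerick and Bamieh [1] model both decisions, charging a squared Wasserstein distance for service and a kinetic energy for motion. For a static demand, their optimal swarm moves along a Wasserstein geodesic, and each agent keeps one target forever (see also [2, Lemma 2], and [3] for the line). They stress that the two costs have different physical origins, namely communication and drag. Nevertheless, both costs in their model are multiples of the same squared norm. This coincidence disappears if drag depends on direction, or if the two costs grow with different exponents. We ask how much the freedom to reassign is worth in those cases.

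Two lines of earlier work bear on this question. The first computes the optimal control cost for each agent–target pair and then solves one transport problem with that cost [4], [5]. Kachar and Gorodetsky [6] use this method in a finite-agent tracking model and argue that the assignment need only be computed once.

The second line optimizes over time-varying assignments. Terpin, Lanzetti and Dörfler [7] show that, in discrete time, this leads to multi-marginal optimal transport. They also give an example with a constant reference in which a fixed allocation is suboptimal. Thus it is known that commitment can lose. We know of no earlier determination of the size of the loss, or of the number of assignments needed to recover it.

For a static demand, an infinite horizon and $n\ge2$, our contributions are:

- the asymptotically sharp loss from using $k$ assignments under quadratic costs, with bounds uniform in $k$ and $n$;
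- the exact loss from using one assignment under quadratic costs, as the reciprocal of the value of a planar problem;
- a dichotomy for power-law costs, with no loss for equal exponents and unbounded loss otherwise.

Section II states the results. Section III relates swarms to a single agent in the plane, and Sections IV and V complete the proofs.

## II. Problem Formulation and Main Result

The initial resource $R_0$ and the static demand $D$ are compactly supported probability measures on $\mathbb R^n$. An agent at $x$ pays $c(x-y)$ per unit time to serve $y$, and pays $L(v)$ to move with velocity $v$. We consider two families of costs:

$$\text{(Q)}\qquad c(z)=z^TAz,\quad L(v)=v^TBv,\qquad A,B\text{ symmetric positive definite},$$

$$\text{(P)}\qquad c(z)=|z|^p,\quad L(v)=\alpha|v|^q,\qquad 1<p,q<\infty,\ \alpha>0 .$$

The costs of [1] belong to both. Write $\mathcal T_c(R,D)$ for the minimum of $\int c(x-y)\,d\mathcal K$ over couplings $\mathcal K$ of $R$ and $D$.

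**Problem 1** (Free Reassignment). Find

$$\mathcal J(R_0,D)=\inf\int_0^\infty\Big(\mathcal T_c(R_t,D)+\int L(V_t)\,dR_t\Big)dt$$

over weakly continuous distributional solutions of $\partial_tR_t=-\nabla\cdot(V_tR_t)$ that start from $R_0$.

To say that an agent keeps its target, we must follow individual agents. We describe them by a random path $X$, with locally absolutely continuous sample paths. Agents at the same location may have different velocities.

**Problem 2** ($k$ Assignments). Find

$$\mathcal J_k(R_0,D)=\inf\ \mathbb E\sum_{j=1}^k\int_{t_{j-1}}^{t_j}\big(c(X_t-Y^j)+L(X_t')\big)\,dt$$

over deterministic times $0=t_0\le\dots\le t_{k-1}<t_k=\infty$ and jointly distributed $X,Y^1,\dots,Y^k$ with $X_0\sim R_0$ and each $Y^j\sim D$.

Lemma 6 below shows that $\mathcal J\le\mathcal J_k\le\mathcal J_1$.

### A. Main Result

**Definition 3** (Price of Commitment). For given $c$ and $L$, let $\Gamma_k\in[1,\infty]$ be the least constant such that $\mathcal J_k\le\Gamma_k\mathcal J$ for all $R_0$ and $D$.

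**Theorem 4.** *Assume* (Q) *and $n\ge2$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $B^{-1}A$, and put*

$$\Lambda_k=\frac2\pi\,\frac{\kappa^{1/4}}{\sqrt{2k-1}} .$$

*(a) For every $k\ge1$ and $0<\eta\le1$,*

$$\Lambda_k-1\ \le\ \Gamma_k\ \le\ \sqrt{1+\eta^2}\,\Lambda_k+\frac1\eta . \tag{1}$$

*Moreover, $\Lambda_1\le\Gamma_1\le\Lambda_1+1$.*

*(b) We have $\Gamma_1=1/\gamma(\kappa)$, where $M=\operatorname{diag}(\kappa^{1/4},\kappa^{-1/4})$ and*

$$\gamma(\kappa)=\inf_{\substack{z:[0,\infty)\to\mathbb R^2\\ z(0)=0}}\int_0^\infty\Big(\min_{|y|\ge1}(z-y)^TM(z-y)+z'^TM^{-1}z'\Big)dt. \tag{2}$$

*Furthermore, $\Gamma_1=1$ if and only if $A$ is a multiple of $B$. As $\delta=\frac12\ln\kappa\to0$,*

$$\Gamma_1=1+\tfrac14\delta^2\ln(1/\delta)+O(\delta^2).$$

*All the lower bounds remain valid when $R_0$ and $D$ are required to be absolutely continuous.*

**Theorem 5.** *Assume* (P) *and $n\ge2$. If $p=q$, then $\Gamma_k=1$ for all $k$. If $p\ne q$, then $\Gamma_k=\infty$ for all $k$, even when $R_0$ and $D$ are required to have smooth densities.*

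When $\Lambda_k\ge1$, the choice $\eta=\Lambda_k^{-1/3}$ in (1) gives

$$\Lambda_k-1\le\Gamma_k\le\Lambda_k+\tfrac32\Lambda_k^{1/3}.$$

Hence $\Gamma_k/\Lambda_k\to1$ as $\Lambda_k\to\infty$, uniformly in $k$ and $n$.

For design, (1) gives a budget of assignments. To guarantee a factor $\tau>1$, it is necessary that $2k-1\ge4\sqrt\kappa/(\pi^2(\tau+1)^2)$. Taking $\eta=1$, it is sufficient that $2k-1\ge8\sqrt\kappa/(\pi^2(\tau-1)^2)$.

The gain from reassignment has a simple source. An agent can travel in a direction where motion is relatively cheap while serving across a direction where service is relatively cheap. To do so, it needs a target that slides along beside it. A spread-out demand supplies such a target, even though the demand itself never moves.

## III. The Geometric Picture

### A. The Lagrangian Setting

For a random path $X$, define

$$\mathcal C(X)=\int_0^\infty\big(\mathcal T_c(\operatorname{law}X_t,D)+\mathbb E\,L(X_t')\big)\,dt .$$

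**Lemma 6.** *Under* (Q) *or* (P), *$\mathcal J=\inf\{\mathcal C(X):X_0\sim R_0\}$.*

*Proof.* We use the superposition principle [8, Theorem 8.2.1]. It applies to a weakly continuous solution of the transport equation on a bounded time interval with $\iint|V_t|^q\,dR_t\,dt<\infty$ for some $q>1$. It gives a random path with $X_t\sim R_t$ and $X_t'=V_t(X_t)$. Applying it on unit intervals and concatenating yields a path with the same cost as $(R,V)$.

Conversely, $R_t=\operatorname{law}X_t$ and $V_t(x)=\mathbb E[X_t'\mid X_t=x]$ solve the transport equation. By Jensen's inequality their cost is at most $\mathcal C(X)$. ∎

For the rest of this section and in Section IV we assume (Q). After a linear change of coordinates,

$$B=I,\qquad A=P^2,\qquad P=\operatorname{diag}(b,a,\lambda_3,\dots,\lambda_n),$$

where $0<a\le b$, all $\lambda_i\in[a,b]$, and $b/a=\sqrt\kappa$. Let $\mathcal W_A^2$ and $\mathcal W_P^2$ be the optimal transport costs for $z^TAz$ and $z^TPz$.

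As in [1], we lift the swarm to a flat space. Let $\mathbb M$ be the Hilbert space of square-integrable random vectors, with $\|Z\|^2=\mathbb E|Z|^2$, and put $\|Z\|_P^2=\mathbb E\,Z^TPZ$. A random path of finite cost is a locally $H^1$ curve in $\mathbb M$. Conversely, such a curve has a version with absolutely continuous sample paths. We always adjoin a uniform random variable independent of the given path. Then any coupling of a point of the curve with $D$ can be realized in $\mathbb M$.

For $z\in H^1(0,\infty;\mathbb R^n)$, completing the square gives

$$\int_0^\infty\big(|Pz|^2+|z'|^2\big)\,dt=z(0)^TPz(0)+\int_0^\infty|z'+Pz|^2\,dt. \tag{3}$$

**Lemma 7.** *We have $\mathcal J_1=\mathcal W_P^2\le\mathcal W_A^2/a$. Both $\sqrt{\mathcal J}$ and $\sqrt{\mathcal J_k}$ are $1$-Lipschitz in $R_0$ with respect to $\mathcal W_P$.*

*Proof.* For the first statement, apply (3) to $X_t-Y^1$ and use $P\le P^2/a$. For the second, couple a new initial state $\tilde X_0$ to $X_0$, keep the targets, and set $\tilde X_t=X_t+e^{-Pt}(\tilde X_0-X_0)$. By Minkowski's inequality and (3), the square root of the cost increases by at most $\|\tilde X_0-X_0\|_P$. ∎

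### B. The Planar Setting

Fix $N\ge1$, and use the coordinates $u=\sqrt{b/N}\,x_1$ and $h=\sqrt a\,x_2$ on the first coordinate plane. A single agent $z=(u,h)$ starts at the origin and may serve any target $(U,H)$ with $U^2+H^2\ge1$. Its running cost is

$$N\Big(b(u-U)^2+\frac{u'^2}b\Big)+a(h-H)^2+\frac{h'^2}a. \tag{4}$$

Let $g_N$ be the infimal total cost when the target is chosen freely at each instant. Let $g_{N,k}$ be the infimal total cost with $k$ successive fixed targets. Rescaling time shows that $g_1=\gamma(\kappa)$, and (3) gives $g_{1,1}=1$. We also have

$$\sqrt{a/b}\ \le\ g_N\ \le\ \frac\pi2\sqrt{Na/b}. \tag{5}$$

For the lower bound, (4) is at least

$$a(1-|z|)_+^2+|z'|^2/b\ \ge\ 2\sqrt{a/b}\,(1-|z|)_+|z'|,$$

and a path of finite cost has $\sup|z|\ge1$. For the upper bound, put $\omega=\sqrt{ab/N}$. Take $z=(\sin\omega t,0)$ with target $(\sin\omega t,\cos\omega t)$, and stop at $\omega t=\pi/2$. Until then the running cost is $2a\cos^2\omega t$, and afterwards it is zero.

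### C. Correspondence Between Settings

We first compress an arbitrary swarm trajectory into a planar one.

**Lemma 8.** *For all $R_0$ and $D$, $\mathcal J\ge g_1\mathcal J_1$.*

*Proof.* We may assume $w=\mathcal W_P(R_0,D)>0$. Put $(\mu_1,\mu_2)=(b,a)$. Choose nonnegative diagonal matrices $F_1,F_2$ with

$$F_1^2+F_2^2=I,\qquad \mu_1F_1^2+\mu_2F_2^2=P .$$

Convexity of $\lambda\mapsto1/\lambda$ gives $P^{-1}\le F_1^2/\mu_1+F_2^2/\mu_2$.

Let $X$ have finite cost. Put $Z=X_t-X_0$ and $x_i(t)=\|F_iZ\|$. Then $x(0)=0$ and $|x'|\le\|X_t'\|$ almost everywhere.

Fix $t$ and take $Y\sim D$ such that $G=P(Y-X_t)$ has norm $\mathcal W_A(\operatorname{law}X_t,D)$. Put $e_i=\|F_iG\|$ and $y_i=x_i+e_i/\mu_i$. Since $(X_0,Y)$ couples $R_0$ with $D$,

$$\begin{aligned}w^2\le\|Z+P^{-1}G\|_P^2&=\|Z\|_P^2+2\langle Z,G\rangle+\langle G,P^{-1}G\rangle\\&\le\sum_i\big(\mu_ix_i^2+2x_ie_i+e_i^2/\mu_i\big)=\sum_i\mu_iy_i^2 .\end{aligned}$$

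Thus $y/w$ is an admissible planar target for $N=1$. Serving it from $x/w$ costs $(e_1^2+e_2^2)/w^2=\|G\|^2/w^2$. The planar path $x/w$ therefore shows that $g_1\le\mathcal C(X)/w^2$. ∎

In the other direction, a small group of agents can behave like the planar agent. The rest of the swarm absorbs the marginal constraint at a lower-order cost.

**Lemma 9.** *For all $N$ and $k$, $\Gamma_k\ge g_{N,k}/g_N$. This remains true for absolutely continuous data.*

*Proof.* Let $D$ be uniform on $\Omega=\{1\le u^2+h^2\le4\}\times[-1,1]^{n-2}$. Put

$$R^{\varepsilon,x}=(1-\varepsilon)D+\varepsilon\delta_x,\qquad R_0=R^{\varepsilon,0}.$$

In Problem 2, the agents starting at the origin have all their targets in $\Omega$. Projection to the plane does not increase their cost. Hence $\mathcal J_k(R_0,D)\ge\varepsilon g_{N,k}$.

We claim that for each $x$,

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\mathcal W_A^2(R^{\varepsilon,x},D)\le\Delta(x)^2,\qquad\Delta(x):=\min_{y\in\Omega}|P(x-y)|. \tag{6}$$

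The argument is the standard comparison of $\mathcal W_2$ with the $\dot H^{-1}$ norm (see [9]). Let $\nu=fD$ be a probability measure with $f$ bounded. The interior of $\Omega$ is a connected Lipschitz domain, so $-\nabla\cdot\nabla\phi=f-1$ has a weak Neumann solution $\phi\in H^1$.

The curve $(1+s\varepsilon(f-1))D$, $0\le s\le1$, solves the transport equation with flux $\varepsilon\nabla\phi\,D$. Its kinetic energy is at most $\varepsilon^2\|\nabla\phi\|^2_{L^2(D)}/(1-\varepsilon)$. Kinetic energy bounds the squared Wasserstein speed [10, Theorem 5.14], so $\mathcal W_A((1-\varepsilon)D+\varepsilon\nu,D)=O(\varepsilon)$. By the triangle inequality,

$$\mathcal W_A(R^{\varepsilon,x},D)\le\sqrt\varepsilon\,\mathcal W_A(\delta_x,\nu)+O(\varepsilon).$$

Letting $\varepsilon\to0$, and then concentrating $\nu$ near a point of $\Omega$ closest to $x$, proves (6). The quotient in (6) is also at most $\mathcal W_A^2(\delta_x,D)$ for every $\varepsilon$.

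Now take a planar path $x(t)$ of finite cost. By stopping it at first contact with $\Omega$, we may assume that it stays in $\{u^2+h^2\le1\}$. Its servicing cost is then $\Delta(x(t))^2$. Move the atom along this path until a time $\tau$, leave the other agents at rest, and finish with one assignment. Lemma 7, (6) and the reverse Fatou lemma give

$$\limsup_{\varepsilon\to0}\ \varepsilon^{-1}\mathcal J(R_0,D)\le\int_0^\tau\big(\Delta(x)^2+|x'|^2\big)dt+\frac{\Delta(x(\tau))^2}a .$$

Let $\tau\to\infty$ along times at which $\Delta(x(\tau))\to0$, and optimize the path. The left side is then at most $g_N$, which proves the bound.

Finally, by Lemma 7, spreading the atom over a small ball changes both costs arbitrarily little. ∎

Lemmas 8 and 9 give $\Gamma_1=1/g_1=1/\gamma(\kappa)$, and (5) then gives $\Gamma_1\ge\Lambda_1$. The remaining statements of Theorem 4(b) concern only the planar problem and are proved in the Appendix.

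## IV. Quadratic Costs / Finitely Many Assignments

Throughout this section $N=2k-1$. We repeatedly use the classical Jacobi–Maupertuis reparameterization: service at distance $d$ and motion at speed $v$ together cost $d^2+v^2\ge2dv$, with equality when $v=d$.

The upper bound follows a given trajectory for a while, using $k$ assignments, and then commits to the last one. If every stopping point is expensive, the given trajectory must have stayed far from the demand for a long distance.

**Lemma 10.** *The upper bounds in Theorem 4(a) hold.*

*Proof.* Let $X$ have finite cost $C=\mathcal C(X)$. Let $Z(s)$ be its arclength parameterization in $\mathbb M$, and put $d(s)=\mathcal W_A(\operatorname{law}Z(s),D)$. If the total length is finite, the curve has a limit point. There $d=0$, because $C<\infty$, and we extend $Z$ by this constant. In all cases $Z$ is $1$-Lipschitz on $[0,\infty)$, $d$ is continuous, and

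$$2\int_0^\infty d(s)\,ds\le C. \tag{7}$$

*Step 1: a plan for each stopping point.* Put $\beta=(1+\eta^2)b/N$. Suppose that $d(S)=\min_{[0,S]}d$. We claim that

$$\mathcal J_k\le\beta S^2+\frac C\eta+\frac{d(S)^2}a. \tag{8}$$

For $S=0$ this follows from Lemma 7. Otherwise, let $\ell=S/N$ and divide $[0,S]$ into

$$I_j=[2(j-1)\ell,\,2j\ell]\quad(j<k),\qquad I_k=[S-\ell,S].$$

For $j<k$, let $s_j$ minimize $d$ over the points within $\eta\ell$ of the midpoint of $I_j$. Put $s_k=S$. Choose $Y^j\sim D$ with $\|P(Z(s_j)-Y^j)\|=d(s_j)$. On $I_j$,

$$\|P(Z(s)-Y^j)\|\le f(s):=b|s-s_j|+d(s_j).$$

Follow $Z$ with $ds/dt=f(s)+\varepsilon$, using $Y^j$ while $s\in I_j$. The switching times are deterministic. The swarm reaches $Z(S)$ in finite time, at cost at most $2\int_0^S(f+\varepsilon)\,ds$.

For $j<k$ we have $2\eta\ell\,d(s_j)\le\int_{I_j}d$, and for the last interval $\ell\,d(S)\le\int_{I_k}d$. Therefore

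$$2\int_{I_j}f\le2b\ell^2(1+\eta^2)+\frac2\eta\int_{I_j}d\quad(j<k),\qquad 2\int_{I_k}f\le b\ell^2+2\int_{I_k}d .$$

By (7), the sum of these bounds is at most $\beta S^2+C/\eta$.

After reaching $Z(S)$, keep $Y^k$ and use the feedback $X'=-P(X-Y^k)$. By (3), this costs $\|Z(S)-Y^k\|_P^2\le d(S)^2/a$. Letting $\varepsilon\to0$ proves (8).

*Step 2: integration over stopping points.* Put $Q=\mathcal J_k-C/\eta$. For any $s\ge0$, apply (8) at a minimizer of $d$ on $[0,s]$. This gives

$$Q\le\beta s^2+d(s)^2/a .$$

If $Q>0$, then (7) yields

$$C\ge2\sqrt a\int_0^{\sqrt{Q/\beta}}\sqrt{Q-\beta s^2}\,ds=\frac\pi2\,Q\sqrt{a/\beta}.$$

In every case $Q\le\sqrt{1+\eta^2}\,\Lambda_kC$. Taking the infimum over $X$ gives the upper bound in (1).

When $k=1$, only the last interval is present. Then (8) holds with $b$ in place of $\beta$ and $C$ in place of $C/\eta$, and Step 2 gives $\Gamma_1\le\Lambda_1+1$. ∎

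The ellipse in Step 2 suggests the shape of the hole in Section III-B. We now show that $k$ targets do not allow a cheap escape from that hole.

**Lemma 11.** *With $\theta=\sqrt{a/b}$ and $N=2k-1$, we have $g_{N,k}\ge(1-\theta)^{3/2}$.*

*Proof.* Take a path of finite cost with successive targets $(U_j,H_j)$. It converges to $(U_k,H_k)$, since its difference from that point is eventually in $H^1$.

Put $\zeta=\sqrt{\theta/N}$. Call phase $j$ *close* if $|u-U_j|\le\zeta$ at some time during that phase. The last phase is close. Let $r$ be the largest $|U_j|$ among close phases. After a reflection, $r=U_j$ for some close phase $j$. Split the cost as $E_1+E_2$, where

$$E_1=N\int\Big((1-\theta)b(u-U)^2+\frac{u'^2}b\Big)dt,$$

$$E_2=\int\Big(\theta Nb(u-U)^2+a(h-H)^2+\frac{h'^2}a\Big)dt .$$

Let $f(v)=\min_j|v-U_j|$. The path $u$ covers $[0,(r-\zeta)_+]$, and $f(v)\le|v-r|$. Hence

$$E_1\ge2N\sqrt{1-\theta}\int f(u)|u'|\,dt\ge N\sqrt{1-\theta}\,\Big(2\int_0^rf-\zeta^2\Big).$$

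Projecting the $U_j$ onto $[0,r]$ can only decrease $f$ on that interval. Order the projected points as $v_1\le\dots\le v_k=r$. Then

$$2\int_0^rf\ge v_1^2+\sum_{j<k}2\Big(\frac{v_{j+1}-v_j}2\Big)^2\ge\frac{r^2}N,$$

because the middle expression is a sum of squares of $N$ numbers that add up to $r$. Thus $E_1\ge\sqrt{1-\theta}\,(r^2-\theta)$.

Next put $h_*=\sqrt{(1-r^2)_+}\le1$. In a close phase, $|H_j|\ge h_*$. In any other phase, $\theta Nb(u-U_j)^2\ge\theta^2b=a$. In both cases, the first two terms in the integrand of $E_2$ add up to at least $a(h_*-|h|)_+^2$. Since $|h|$ starts at $0$ and tends to $|H_k|\ge h_*$,

$$E_2\ge2\int(h_*-|h|)_+|h'|\,dt\ge h_*^2 .$$

Adding the two bounds and using $r^2+h_*^2\ge1$ proves the lemma. ∎

By (5), $g_N\le1/\Lambda_k$. Lemmas 9 and 11 now give

$$\Gamma_k\ge\Big(1-\frac32\theta\Big)\Lambda_k=\Lambda_k-\frac3{\pi\sqrt N}\ge\Lambda_k-1 .$$

This proves Theorem 4(a).

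## V. Power-Law Costs / Unequal Exponents

Assume (P). In this section a prime on an exponent denotes its conjugate, and $r=1+p/q'$. Young's inequality gives a constant $c_0=c_0(p,q,\alpha)>0$ such that

$$d^p+\alpha v^q\ge c_0\,r\,d^{\,r-1}v\qquad(d,v\ge0), \tag{9}$$

with equality when $v$ is a suitable fixed multiple of $d^{p/q}$.

**Lemma 12.** *We have $\mathcal J_1=c_0\mathcal W_r^r(R_0,D)$ and $\mathcal J_k\ge(2k-1)^{1-r}\mathcal J_1$.*

*Proof.* By (9), an agent that starts at $x$ and serves $y$ forever pays at least $c_0|x-y|^r$. Radial motion at the equality speed attains this value. This proves the first statement.

Consider a finite phase in which an agent serves $y$ and has net displacement of length $\ell$. Let $w$ be the component of $x-y$ along that displacement. By (9), the phase costs at least

$$c_0r\int|w|^{r-1}|w'|\,dt\ge2c_0(\ell/2)^r,$$

since $w$ covers an interval of length $\ell$.

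The agent's total cost is thus at least $c_0$ times a sum of $r$-th powers of $2k-1$ nonnegative numbers. These numbers add up to at least $|Y^k-X_0|$. By convexity, the cost is at least $c_0(2k-1)^{1-r}|Y^k-X_0|^r$. Now take expectations. ∎

*Proof of Theorem 5.* Suppose first that $p=q$, so that $r=p$. For a path of finite cost, $d(t)=\mathcal W_p(\operatorname{law}X_t,D)$ satisfies $|d'|\le\|X_t'\|_{L^p}$ and $\liminf_{t\to\infty}d(t)=0$. Then (9) gives $\mathcal C(X)\ge c_0d(0)^p=\mathcal J_1$. This is the geodesic argument of [1].

Now let $p\ne q$. By Lemma 12 it suffices to make $\mathcal J_1/\mathcal J$ arbitrarily large. We construct a demand with two channels, one used for service and the other for motion. Both values scale linearly with total mass, so we need not normalize.

Choose $\sigma_1,\sigma_2>0$ and put $\ell_i=\sigma_i^{r-1}$. Take a circle divided by two points $o_1,o_2$ into arcs of lengths $\ell_1$ and $\ell_2$. Let $D$ have linear density $\sigma_i$ on arc $i$ and a unit atom at each of $o_1,o_2$. Arc $i$ has mass $\sigma_i^r$. For $0\le u\le m\le\min(1,\sigma_1^r)$, put

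$$R^u=D+u(\delta_{o_1}-\delta_{o_2}),\qquad R_0=R^m .$$

*The free cost.* The monotone coupling along arc 1 displaces mass at most $2\sigma_1^r$ by at most $u/\sigma_1$. Hence

$$\mathcal T_c(R^u,D)\le2\sigma_1^{r-p}u^p .$$

For decreasing $u(t)$, the curve $R^{u(t)}$ solves the transport equation with a velocity of size $|u'|/\sigma_2$ along the interior of arc 2, directed toward $o_2$, and zero velocity elsewhere. Its motion cost is $\alpha\sigma_2^{r-q}|u'|^q$.

Let $u$ decrease from $m$ to $0$ with $\sigma_2^{r-q}|u'|^q=\sigma_1^{r-p}u^p$. Since $(r-p)/q'+(r-q)/q=0$, integration gives

$$\mathcal J\le\frac{2+\alpha}r\Big(\frac{\sigma_1}{\sigma_2}\Big)^{(r-p)/q'}m^r. \tag{10}$$

*The committed cost.* On arc $i$, put $\phi=\cos(\pi s/\ell_i)$, where $s$ is arclength from $o_1$. The tangential gradient $\nabla\phi$ is Lipschitz on the circle and vanishes at both atoms. Therefore

$$\int|\nabla\phi|^{r'}dD\le\sum_i\sigma_i^r(\pi/\ell_i)^{r'}=2\pi^{r'} .$$

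Distance along a circle is at most $\pi/2$ times chord length. So for $x,y$ on the circle,

$$|\phi(x)-\phi(y)|\le\tfrac\pi2|\nabla\phi(y)|\,|x-y|+O(|x-y|^2).$$

Integrate this against an optimal coupling for $W=\mathcal W_r(R^m,D)$. Hölder's inequality gives

$$2m\le\pi^2W+O\big(W^{\min(r,2)}\big),$$

with an implied constant independent of $m$. Since $W\to0$ as $m\to0$, we have $W\ge m/\pi^2$ for small $m$. Thus $\mathcal J_1\ge c_0\pi^{-2r}m^r$.

Finally, $r-p=1-p/q\ne0$. A suitable choice of $\sigma_1/\sigma_2$ therefore makes the coefficient of $m^r$ in (10) as small as we wish.

To obtain smooth data, convolve $R_0$ and $D$ with the same compactly supported mollifier on $\mathbb R^n$. This adds one independent random vector to an agent's path and to all its targets, so it does not increase $\mathcal J$. Meanwhile, $\mathcal J_1=c_0\mathcal W_r^r$ converges to its original value as the mollifier shrinks. ∎

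## VI. Discussion/Conclusion

The optimality of a fixed assignment in [1] depends on service and motion sharing one geometry. Among quadratic costs it degrades gradually, with a loss of order $\delta^2\ln(1/\delta)$ for small anisotropy. An arbitrarily small mismatch of exponents removes every uniform guarantee.

Our theorems use the infinite horizon of [2]. The upper bounds in Theorem 4(a) also hold on any finite horizon $T$ if they are increased by $1$. To see this, let $S_T$ be the length of $X$ on $[0,T]$. Truncating the plans in Step 1 gives (8) for $S\le S_T$. At a minimizer $S$ of $d$ on $[0,S_T]$, the swarm may instead stop moving, at a further cost of at most $Td(S)^2\le C$. Hence $Q=\mathcal J_k-C/\eta-C$ satisfies $Q\le\beta S_T^2$. The integral in Step 2 then stays inside $[0,S_T]$, and the argument concludes as before. We do not claim matching lower bounds for a fixed finite horizon.

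Several questions remain. We have no closed form for $\gamma(\kappa)$. For $k\ge2$ we have not determined $\Gamma_k$ exactly, nor whether the error $\frac32\Lambda_k^{1/3}$ can be replaced by a constant. Lastly, Lemma 10 builds its assignments from a nearly optimal solution of Problem 1. A feedback rule that chooses the reassignment times without that solution would be more useful in practice.

## Appendix: The Planar Problem

**Lemma 13.** *We have $\gamma(1)=1$. For $\rho=\sqrt\kappa>1$,*

$$\gamma(\kappa)\le\frac{1+\sqrt{\rho-1}\,\arctan\sqrt{\rho-1}}\rho<1 .$$

*As $\delta=\ln\rho\to0$, we have $\gamma(\kappa)=1-\frac14\delta^2\ln(1/\delta)+O(\delta^2)$.*

*Proof.* The first statement follows from (5) and $g_1\le g_{1,1}=1$.

For the second, use (4) with $N=1$. Put $u_1=1-1/\rho$. Move along $h=0$ with target $(U,\sqrt{1-U^2})$, where $U=\min(1,u/u_1)$. The servicing cost is $a(1-u^2/u_1)$ for $u\le u_1$, and $b(1-u)^2$ afterwards. Choose the speed so that the motion and servicing costs are equal. The total is

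$$\frac2{\sqrt\rho}\int_0^{u_1}\sqrt{1-u^2/u_1}\,du+(1-u_1)^2,$$

which evaluates to the stated bound. It is less than $1$ because $\arctan x<x$ for $x>0$.

For the expansion, let $\Delta(z)^2$ be the servicing cost in (2). Write $z=se$ with $|e|=1$ and $0<s<1$, and put

$$m=e^TMe=1+O(\delta),\qquad\chi=e^TMe^\perp,\qquad|\chi|\le\sinh(\delta/2).$$

The best target lies on the unit circle. Write a point of that circle as $y=e+\xi$, and put $\tau=\xi\cdot e^\perp$. Since $\xi\cdot e=-|\xi|^2/2$,

$$(y-z)^TM(y-z)=(1-s)^2m+2(1-s)\chi\tau+\big(s+O(\delta)\big)|\xi|^2 .$$

Let $K$ be a sufficiently large absolute constant, and suppose $s\ge K\delta$. For a lower bound, use $|\xi|^2\ge\tau^2$ and minimize over $\tau$. For an upper bound, take the point near $e$ with $\tau=-(1-s)\chi/s$, for which $|\xi|^2=\tau^2+O(\tau^4)$. Together these give, uniformly in $e$,

$$\frac{\Delta(se)}{\sqrt m}=(1-s)\Big(1-\frac{\chi^2}{2s}+O\Big(\frac{\delta^3}{s^2}\Big)\Big).$$

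For $s<K\delta$, the same quotient is $(1-s)(1+O(\delta))$.

Along any path, $s'^2\le m\,z'^TM^{-1}z'$ by the Cauchy–Schwarz inequality. The running cost is therefore at least $2\Delta|s'|/\sqrt m$. A path of finite cost crosses every radius in $(0,1)$, so

$$\gamma\ge1-\sinh^2(\delta/2)\int_{K\delta}^1\frac{1-s}s\,ds-O(\delta^2)=1-\tfrac14\delta^2\ln(1/\delta)-O(\delta^2).$$

For the matching upper bound, follow the ray $e=(1,1)/\sqrt2$ with equal motion and servicing costs. On this ray $|\chi|=\sinh(\delta/2)$ and $e^TM^{-1}e=m=\cosh(\delta/2)=1+O(\delta^2)$. The cost is $2\sqrt m\int_0^1\Delta(se)\,ds$, which has the same expansion. ∎

Since $\kappa=1$ exactly when $A$ is a multiple of $B$, Lemma 13 completes the proof of Theorem 4(b).
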